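\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bphi}{\bm\phi}
\newcommand{\btheta}{\bm\theta}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bSigma}{\bm\Sigma}
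\newcommand{\bLambda}{\bm\Lambda}
\newcommand{\Db}{\mathbf D}
\newcommand{\Gb}{\mathbf G}
\newcommand{\Ib}{\mathbf I}
\newcommand{\Mb}{\mathbf M}
\newcommand{\Ub}{\mathbf U}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\bb}{\mathbf b}
\newcommand{\eb}{\mathbf e}
\newcommand{\ob}{\mathbf o}
\newcommand{\wb}{\mathbf w}
\newcommand{\yb}{\mathbf y}
\newcommand{\lo}{\underline p}
\newcommand{\up}{\overline p}
\newcommand{\Ccov}{C_{\mathrm{cov}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\title{Reward-Free Exploration in Linear Mixture MDPs\\
with Sample Complexity Linear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider reward-free exploration in episodic linear mixture Markov decision
processes (MDPs) with feature dimension $d$ and horizon $H$. The best known sample
complexity is $\tO(H^2d^2\epsilon^{-2})$, and the matching lower bound uses
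exponentially many actions. We show that one factor of $d$ can be replaced by the
\emph{logarithm} of the coverability coefficient of the MDP. In particular, with $S$
states and $A$ actions, either of which may be infinite, our algorithm Replay-RFE needs
\[
\tO\big(H^2d\,\min\{d,\ \log(SA),\ H\log A\}\,\epsilon^{-2}\big)
\]
episodes to obtain $\epsilon$-optimal policies for all reward functions at once. This
holds for every $\epsilon\in(0,1]$, with no additive term of higher order in $d$. The
algorithm learns the trajectory distribution of every policy in total variation, and
on finite MDPs it runs in polynomial time without an optimization oracle. We also prove
a lower bound showing that, whenever $S>d$, the rate is optimal jointly in
$d,H,S,A$ and $\epsilon$, up to logarithmic factors that do not involve $S$ or $A$.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent is often asked to solve many tasks in one
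environment. Reward-free exploration \cite{jin2020reward} models this situation. The
agent first collects episodes without seeing any reward. It must then return a
near-optimal policy for whichever reward function it is given, with no further
interaction. For time-homogeneous tabular MDPs with $S$ states, $A$ actions and horizon
$H$, the number of episodes needed for accuracy $\epsilon$ is $H^2S^2A\epsilon^{-2}$ up
to logarithmic factors \cite{jin2020reward,zhang2020nearly}.

Zhang, Zhou and Gu \cite{zhang2021reward} studied this problem for \emph{linear mixture
MDPs}, whose transition kernel is linear in a known $d$-dimensional feature. For
$0<\epsilon<1$ they proved an upper bound of $\tO(H^4d(H+d)\epsilon^{-2})$, and they
gave a lower bound of order $H^2d\epsilon^{-2}$. Later work
\cite{chen2022near,zhang2023optimal} moved both bounds to $H^2d^2\epsilon^{-2}$.

This rate does not explain the tabular case. A tabular MDP is a linear mixture MDP with
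$d=S^2A$, so its sample complexity is linear in $d$, while the general bound gives
$H^2S^4A^2\epsilon^{-2}$. Moreover, the instances that force $d^2$ have $2^{\Omega(d)}$
actions, and \cite{zhang2021reward} already attributed the extra factor of $d$ to the
unrestricted action set. In linear bandits with $A$ arms this factor can be replaced by
$\log A$ \cite{auer2002,chu2011}. That argument needs covariates that are independent of
the noise. In an MDP the noise is the next state, which determines the next covariate.

We determine how large the second factor is. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We propose Replay-RFE. Under the model assumptions of \cite{zhang2021reward} and
for every $0<\epsilon\le1$, its sample complexity is $\tO(H^2d\ell\epsilon^{-2})$ with
$\ell=\min\{d,\log(SA),H\log A\}$. This is never worse than the best previous rate up
to logarithmic factors. It is better by a factor of $d$ when $SA$ is polynomial in $d$
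and $H$, and it is linear in $d$ on infinite state spaces with finitely many actions.
\item More generally, $\ell$ can be the logarithm of any known upper bound on the
coverability coefficient \cite{xie2023}. The learned model is accurate in total
variation on whole trajectories, for all policies.
\item For all $S>d\ge2$ and $A,H\ge2$, we prove the lower bound
$\Omega(H^2d\min\{d,\log(SA/d),H\log A\}\epsilon^{-2})$. Hence all three terms in $\ell$
are tight up to logarithmic factors.
\item For time-inhomogeneous linear mixture MDPs we obtain
$\tO(H^3d\ell\epsilon^{-2})$, with no condition relating $d$ and $H$.
\end{itemize}

\paragraph{Notation.} Vectors and matrices are bold, $[n]=\{1,\dots,n\}$, and
$\|\wb\|_{\bSigma}^2=\wb^\top\bSigma\wb$. We write $\|\cdot\|$ for the Euclidean and
operator norms, $\preceq$ for the semidefinite order, and $\TV$ for total variation
distance. The symbols $\cO$ and $\Omega$ hide absolute constants. A tilde also hides
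powers of $\log(2dHB/(\epsilon\delta))$, where $B$ bounds the parameter and $\delta$ is
the failure probability. In our results it \emph{never} hides any dependence on $S$ or
$A$. A fraction with denominator zero is read as zero.

\section{Related Work}

\paragraph{Reinforcement Learning with Function Approximation.} Linear mixture MDPs go
back to \cite{modi2020,ayoub2020}. Near-optimal regret is obtained by weighting the
regression by variance \cite{zhou2021nearly}, and horizon-free regret by weighting it
by variance and uncertainty \cite{zhou2022horizon}. Our weights follow the same
principle. We apply them to indicators of the next state, which were used as regression
targets in \cite{li2024improved}. Wang et al.\ \cite{wang2024minimalist} obtain
horizon-free bounds through the Hellinger distance, and our uncertainty measure is a
proxy for that distance. Coverability was introduced by Xie et al.\ \cite{xie2023},
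whose bounds for general value function classes are polynomial in it. Here the linear
structure pays for exploration, and coverability enters only through a union bound.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcl}
\toprule
Result & Sample complexity & Time homo. & MDP type\\
\midrule
M\'enard et al.\ \cite{menard2021} & $H^3S^2A\epsilon^{-2}$ & no & Tabular\\
Zhang, Du and Ji \cite{zhang2020nearly} & $H^2S^2A\epsilon^{-2}$ & yes & Tabular\\
\midrule
Chen et al.\ \cite{chen2022near} & $H^3d(H+d)\epsilon^{-2}$ & no & Linear mixture\\
Corollary~\ref{cor:inhom} & $H^3d\min\{d,\log(SA),H\log A\}\epsilon^{-2}$ & no
 & Linear mixture\\
\midrule
Zhang, Zhou and Gu \cite{zhang2021reward} & $H^4d(H+d)\epsilon^{-2}$ & yes
 & Linear mixture\\
Zhang, Zhang and Gu \cite{zhang2023optimal} & $H^2d^2\epsilon^{-2}$ & yes
 & Linear mixture\\
Corollary~\ref{cor:main} & $H^2d\min\{d,\log(SA),H\log A\}\epsilon^{-2}$ & yes
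 & Linear mixture\\
Lower bound (Theorem~\ref{thm:lower}) & $H^2d\min\{d,\log(SA/d),H\log A\}\epsilon^{-2}$
 & yes & Linear mixture\\
\bottomrule
\end{tabular}
\caption{Leading terms of reward-free sample complexity for rewards in $[0,1]$ at each
step, up to logarithmic factors.}\label{tab}
\end{table}

\paragraph{Reward-Free Exploration.} Table~\ref{tab} lists the most relevant bounds. The
closest is that of Zhang, Zhang and Gu \cite{zhang2023optimal}. Like the sharper
algorithm of Chen et al.\ \cite{chen2022near}, their algorithm calls an oracle that
maximizes jointly over policies, parameters and rewards. As in these two papers, we
output a model in which any planner can be run. Measuring its accuracy by the total
variation between trajectory distributions follows \cite{liu2023omle}. Linear MDPs are a
different model, for which see \cite{wagenmaker2022}.

\paragraph{Pointwise Confidence Intervals and Experimental Design.} Under a fixed design,
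a confidence interval for one linear functional is narrower by $\sqrt d$ than the one
given by a confidence ellipsoid. This is the source of the $\log A$ rates in
\cite{auer2002,chu2011}. Lattimore \cite{lattimore2023} shows, in continuous time, that
the gain can be lost under adaptive designs. For contextual bandits,
\cite{ruan2021,zanette2021design,zhang2021batch} build a list of exploratory policies
adaptively and then execute it on fresh data. We use this idea, together with the
clipped covariance updates and the matrix inequality of Zhang, Ji and Zhou
\cite{zhang2021batch}. Chen and Zhang \cite{chen2026multi} replay recorded policies in
tabular multi-reward RL. Our analysis of the probability of leaving the known region
descends from Kearns and Singh \cite{kearns2002}.

\section{Preliminaries}

An episodic MDP has countable state and action sets $\cS,\cA$ of sizes $S$ and $A\ge2$,
a horizon $H$, an unknown initial distribution $\mu$ and an unknown transition kernel
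$P$. Maxima over actions are assumed to be attained, which is automatic if $A<\infty$.
A policy is a sequence $\pi=\{\pi_h:\cS\to\cA\}_{h=1}^H$.

We write $x=(s,a)$ for a pair and $z=(s,a,s')$ for a triple. For a function $f$ of
triples, let
\[
f[x]=\sum_{s'\in\cS}f(s,a,s').
\]
Thus a kernel is a function $Q\ge0$ with $Q[x]=1$ for all $x$. Let $Q^\pi$ be the law of
the trajectory $(s_1,a_1,\dots,s_{H+1})$ under $\mu,Q,\pi$, and let $\EE_Q^\pi$ be its
expectation. Along a trajectory, $x_h=(s_h,a_h)$ and $z_h=(s_h,a_h,s_{h+1})$. For a
reward function $r=\{r_h:\cS\times\cA\to[0,1]\}_{h=1}^H$, the value of $\pi$ is
$V^\pi(r)=\EE_P^\pi\sum_hr_h(x_h)$. A policy is $\epsilon$-optimal if its value is within
$\epsilon$ of $\sup_\pi V^\pi(r)$.

\begin{definition}[Linear mixture MDP \cite{ayoub2020,zhang2021reward}]\label{def:mdp}
There are a known feature map $\bphi:\cS\times\cA\times\cS\to\RR^d$ and an unknown
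$\btheta^*$ with $\|\btheta^*\|\le B$ such that $P(z)=\langle\bphi(z),\btheta^*\rangle$.
Moreover, $\|\sum_{s'}\bphi(s,a,s')V(s')\|\le1$ for all $(s,a)$ and all
$V:\cS\to[0,1]$.
\end{definition}

Taking $V\equiv1$ shows that $B\ge1$. Taking for $V$ the indicator that a given
coordinate of $\bphi$ is positive, or negative, shows that
\begin{equation}\label{eq:envelope}
\textstyle\sum_{s'}\|\bphi(s,a,s')\|\le2d.
\end{equation}

\paragraph{Reward-free RL.} An algorithm \emph{$(\epsilon,\delta)$-learns} a class of
MDPs with sample complexity $K$ if, on every MDP in the class, it explores for at most
$K$ episodes and then, for each reward function, returns an $\epsilon$-optimal policy
with probability at least $1-\delta$. Our upper bound holds on a single event for all
reward functions. Our lower bound holds even for one reward function known in advance.

\paragraph{Coverability.} The coverability coefficient of \cite{xie2023}, written as a
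cumulative reachability, is
\[
\Ccov=\max_{h\in[H]}\sum_x\sup_\pi P^\pi(x_h=x).
\]
Clearly $\Ccov\le SA$. Also $\Ccov\le A^H$, because $P^\pi(x_h=x)$ is at most $A^h$ times
the probability of $x_h=x$ under uniformly random actions.

\begin{definition}\label{def:adm}
A number $\ell\in[1,d]$ is \emph{admissible} if (a) $\Ccov\le e^\ell$, or (b) the vectors
$\bphi(z)$ lie in a union of at most $e^\ell$ subspaces, each of dimension at most
$\ell$.
\end{definition}

By (b), $\ell=d$ is always admissible. Hence the known quantity
\[
\ell_0=\min\{d,\ \log_2(SA),\ H\log_2A\}
\]
is admissible for every linear mixture MDP.

\section{Algorithm and Main Results}

Replay-RFE keeps an interval for each transition probability and shrinks these intervals
over $J+1$ rounds. Each round has a \emph{pilot} stage, which adaptively extends a list
of exploratory policies, and a \emph{replay} stage, which reruns the whole list to get
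fresh data. The algorithm uses an integer $m$ of logarithmic size and a confidence
radius $\beta=\tO(\sqrt\ell)$, in place of the usual $\tO(\sqrt d)$. All parameters are
given in \eqref{eq:params}.

\subsection{Confidence brackets and the planning phase}

The \emph{bracket} of round $j$ is a pair of functions $0\le\lo_j\le\up_j$ on triples
with $\lo_j[x]\le1\le\up_j[x]$ for all $x$. We start from $\lo_1=0$ and
$\up_1(z)=B\|\bphi(z)\|\ge P(z)$. A kernel $Q$ \emph{lies in} bracket $j$ if
$\lo_j\le Q\le\up_j$. Let $b_j=\up_j-\lo_j$ be the width. The model of round $j$ is the
kernel
\[
\hat P_j(z)=\lo_j(z)+t(x)\,b_j(z),\qquad
\text{where $t(x)\in[0,1]$ is chosen so that $\hat P_j[x]=1$.}
\]
In the planning phase, we return the policy that dynamic programming finds for the given
reward in the last model $\hat P=\hat P_{J+2}$.

A triple $z$ is \emph{trusted} in round $j$ if $b_j(z)<\up_j(z)/(2m)$. Define the
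uncertainty of a pair and the survival weight of a triple by
\begin{equation}\label{eq:sigma}
u_j(x)=\frac{b_j^2}{\up_j}[x],\qquad
\sigma_j(z)=\frac{\ind\{z\text{ is trusted in round }j\}}{1+4m^2u_j(x)}.
\end{equation}
Suppose a trajectory survives the transition $z$ with probability $\sigma_j(z)$.
Lemma~\ref{lem:change} shows that all kernels in the bracket then give the same expected
exploration reward up to a factor of $2$ and a negligible additive term, however long
the horizon is. We can therefore explore by planning in $\hat P_j$, without optimism.

\subsection{Exploration phase algorithm}

\paragraph{Experiments.} For a round $j$ and a matrix $\bSigma\succ0$, define a
confidence width, a regression weight and an exploration reward:
\begin{equation}\label{eq:g}
c_{\bSigma}(z)=\beta\|\bphi(z)\|_{\bSigma^{-1}},\qquad
\omega(z)=\up_j(z)+c_{\bSigma}(z),\qquad
g_{j,\bSigma}(x)=\frac{c_{\bSigma}^2}{\omega}[x].
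\end{equation}
Along a trajectory, put
$\alpha_h=\prod_{t<h}\sigma_j(z_t)\prod_{t\le h}(1+g_{j,\bSigma}(x_t))^{-1}$ and
\begin{equation}\label{eq:stats}
Z=\sum_{h=1}^H\alpha_h\,g_{j,\bSigma}(x_h),\qquad
\Xb=\sum_{h=1}^H\alpha_h\frac{\bphi\bphi^\top}{\omega}[x_h],\qquad
\yb=\sum_{h=1}^H\alpha_h\frac{\bphi(z_h)}{\omega(z_h)}.
\end{equation}
We call $Z$ the \emph{score}. After bounding $\sigma_j$ by $1$ its sum telescopes, so
\begin{equation}\label{eq:clip}
\beta^2\tr(\bSigma^{-1}\Xb)=Z\le1,\qquad\text{and hence}\qquad
0\preceq\Xb\preceq\bSigma/\beta^2.
\end{equation}
An \emph{experiment} is a tuple $(\pi,j,\bSigma)$. To \emph{run} it is to execute $\pi$
for one new episode and compute \eqref{eq:stats} with the stored $j$ and $\bSigma$.

\paragraph{Pilot stage.} Let $F^Q_{j,\bSigma}(\pi)=\EE_Q^\pi Z$. Each pilot episode uses
the policy that maximizes $F^{\hat P_j}_{j,\bSigma}$. It is the greedy policy of the
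recursion $W_{H+1}=0$,
\begin{equation}\label{eq:dp}
W_h(s)=\max_{a\in\cA}
\frac{g_{j,\bSigma}(s,a)+\sum_{s'}\sigma_j(s,a,s')\hat P_j(s,a,s')W_{h+1}(s')}
{1+g_{j,\bSigma}(s,a)}.
\end{equation}
Pilot episodes come in blocks, and the stage ends with the first block of small total
score.

\paragraph{Replay stage.} Even on fresh episodes, the empirical covariance matrix depends
on the noise, because the steps of an episode are dependent. We therefore do not invert
it. We run a preconditioned Richardson iteration (Line~\ref{ln:rich}) with a new replay
at every step. The error is then a sum of noise vectors, each multiplied by a matrix that
is independent of it.

\paragraph{Bracket update.} Let $\bLambda_j$ be the covariance matrix and
$\hat\btheta_j$ the estimate at the end of round $j$. Write $c_j=c_{\bLambda_j}$ and
$g_j=g_{j,\bLambda_j}$. Let $p_j^\pm(z)$ be
$\langle\bphi(z),\hat\btheta_j\rangle\pm c_j(z)$ clipped to $[\lo_j(z),\up_j(z)]$. Set
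\begin{equation}\label{eq:update}
\lo_{j+1}=\lo_j+t^-(x)\,(p_j^--\lo_j),\qquad
\up_{j+1}=\up_j-t^+(x)\,(\up_j-p_j^+),
\end{equation}
where $t^-(x)$ and $t^+(x)$ are the largest numbers in $[0,1]$ that keep
$\lo_{j+1}[x]\le1\le\up_{j+1}[x]$. The brackets are nested, since
$\lo_j\le\lo_{j+1}\le p_j^-\le p_j^+\le\up_{j+1}\le\up_j$.

\begin{algorithm}[t]
\caption{Replay-RFE}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Parameters $m,\beta,\lambda,T,J,\{n_j\}$ from \eqref{eq:params}
\STATE \textbf{Phase I: Exploration Phase}
\STATE Set $\lo_1\leftarrow0$, $\up_1\leftarrow B\|\bphi\|$,
 $\bSigma\leftarrow\lambda\Ib$, and let $\cD$ be an empty list
\FOR{$j=1,\dots,J+1$}
\REPEAT
\FOR{each of $n_j$ pilot episodes (one \emph{block})}
\STATE Compute $\pi$ from \eqref{eq:dp} and append the experiment $(\pi,j,\bSigma)$ to
 $\cD$
\STATE Run this experiment, record its score $Z$, and set $\bSigma\leftarrow\bSigma+\Xb$
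\ENDFOR
\UNTIL{the scores of this block sum to less than $\beta^2$}
\STATE Set $\bLambda_j\leftarrow\bSigma$ and $\btheta_0\leftarrow\mathbf 0$
\FOR{$i=1,\dots,T$}
\STATE Run every experiment in $\cD$ once (one \emph{replay}), and set
 $\Gb_i\leftarrow\lambda\Ib+\sum\Xb$, $\bb_i\leftarrow\sum\yb$
\STATE $\btheta_i\leftarrow\btheta_{i-1}
 +\frac15\bLambda_j^{-1}(\bb_i-\Gb_i\btheta_{i-1})$\label{ln:rich}
\ENDFOR
\STATE Set $\hat\btheta_j\leftarrow\btheta_T$ and compute bracket $j+1$ by
 \eqref{eq:update}
\ENDFOR
\STATE \textbf{Phase II: Planning Phase}
\STATE Given a reward function, return its optimal policy in $\hat P=\hat P_{J+2}$
\end{algorithmic}
\end{algorithm}

\subsection{Implementation details}

The algorithm does not need to know $\mu$. When $S$ and $A$ are finite, each step is a
sum over triples, an operation on $d\times d$ matrices, or a backward recursion. The
number of arithmetic operations is therefore polynomial in $S,A,d,H$ and the number of
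episodes. There is no maximization over value functions, rewards or parameters. When the
state space is infinite our guarantee is statistical only. The sums in
\eqref{eq:sigma}--\eqref{eq:stats} are nonlinear in $\bphi$, so they are not supplied by
the usual oracle for $\sum_{s'}\bphi(s,a,s')V(s')$.

\subsection{Sample complexity}

Given an admissible $\ell$ and $\kappa,\delta\in(0,1)$, let $C_0$ be a sufficiently large
absolute constant and set
\begin{equation}\label{eq:params}
\begin{gathered}
m=\Big\lceil C_0\log\frac{2dHB}{\kappa\delta}\Big\rceil,\qquad L=3(\ell+m),\qquad
\beta=50\sqrt L,\qquad\lambda=B^{-2},\qquad T=25m,\\
J=2m^2\min\{d,H\},\qquad\rho_1=\dots=\rho_J=\frac{\kappa}{5000m^3},\qquad
\rho_{J+1}=\frac{\kappa^2}{300},\qquad n_j=\Big\lceil\frac{13\beta^2}{\rho_j}\Big\rceil.
\end{gathered}
\end{equation}

\begin{theorem}[Sample complexity of Replay-RFE]\label{thm:main}
Let $\ell$ be admissible and $\kappa,\delta\in(0,1)$. The exploration phase of
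Algorithm~\ref{alg} always ends within
\[
K=\cO\bigg(d(\ell+m)\Big(\frac{m^2}{\kappa^2}
 +\frac{m^8\min\{d,H\}}{\kappa}\Big)\bigg)
\]
episodes. With probability at least $1-\delta$, we have
$\TV(P^\pi,\hat P^\pi)\le\kappa$ for every policy $\pi$. On this event, the planning
phase returns a $2H\kappa$-optimal policy for every reward function.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $0<\epsilon\le\max\{1,H/d\}$ and $\kappa=\epsilon/(2H)$. With probability at least
$1-\delta$, Algorithm~\ref{alg} returns $\epsilon$-optimal policies for all reward
functions after $\tO(H^2d\ell\epsilon^{-2})$ episodes. In particular, every linear mixture
MDP can be learned with
\[
K=\tO\big(H^2d\min\{d,\ \log(SA),\ H\log A\}\,\epsilon^{-2}\big).
\]
\end{corollary}

\begin{remark}
The corollary covers the whole range $0<\epsilon<1$ of \cite{zhang2021reward}. It improves
the rate of \cite{zhang2023optimal} by the factor $d/\ell$. For a tabular MDP, take
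$d=S^2A$, let $\bphi(z)$ be $S^{-1/2}$ times the standard basis vector of $z$, and let
$B=S\sqrt A$. This recovers the optimal tabular rate $\tO(H^2S^2A\epsilon^{-2})$.
\end{remark}

\begin{remark}\label{rem:range}
If the total reward of every state-action sequence lies in $[0,1]$, we may take
$\kappa=\epsilon/2$. The bound becomes
$\tO(d\ell\epsilon^{-2}+d\ell\min\{d,H\}\epsilon^{-1})$, which for fixed $d$ grows only
polylogarithmically in $H$. The second term of Theorem~\ref{thm:main} is the cost of
replaying the list in every round. It exceeds the first by more than logarithmic factors
only when $\kappa>1/\min\{d,H\}$. We do not claim optimality in that range, where the
bound of \cite{zhang2023optimal} can be smaller.
\end{remark}

\begin{corollary}[Time-inhomogeneous MDPs]\label{cor:inhom}
Suppose the kernel at step $h$ is $\langle\bphi(z),\btheta_h^*\rangle$ with
$\|\btheta_h^*\|\le B$. For $0<\epsilon\le1$, the guarantee of Corollary~\ref{cor:main}
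is achieved with $K=\tO(H^3d\ell_0\epsilon^{-2})$ episodes.
\end{corollary}

\section{Lower Bound of Sample Complexity}\label{sec:lower}

The construction combines three known devices: hypercube instances
\cite{zhou2021nearly}, a split of the coordinates into groups \cite{chu2011}, and trees
that turn few actions into many choices \cite{domingues2021}.

Fix finite $S>d\ge2$ and $A,H\ge2$. Let $H_0=\lfloor H/2\rfloor$ and
$S_0=\lfloor(S-2)/(d-1)\rfloor\ge1$. Consider the tree formed by the first
$\min\{S_0,\,1+A+\dots+A^{H_0-1}\}$ nodes of the $A$-ary tree in breadth-first order.
Action $a$ moves from a node to its $a$-th child if that child is present. Otherwise we
call the node-action pair an \emph{exit}. A tree with $n$ nodes has $nA-(n-1)$ exits, so
this one has
\[
E=\min\{1+S_0(A-1),\ A^{H_0}\}\ge2.
\]
Put $k=\min\{d-1,\lfloor\log_2E\rfloor\}$ and $q=\lfloor(d-1)/k\rfloor$. Label the exits
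by vectors in $\{-1,1\}^k$ so that every vector occurs.

The MDP consists of $q$ copies of this tree and two absorbing states $s_+,s_-$, padded to
$S$ states with unreachable absorbing states. The initial state is a uniformly random
root. For unknown $\wb_1,\dots,\wb_q\in\{-1,1\}^k$, an exit of tree $i$ with label $\yb$
leads to $s_\pm$ with probability
\[
\tfrac12\pm\Delta\langle\yb,\wb_i\rangle,\qquad\text{where }\Delta=8\epsilon/(Hk).
\]
The reward is $1$ at $s_+$ in steps $h>H_0$, and $0$ otherwise.

\begin{theorem}\label{thm:lower}
Let $S>d\ge2$, $A,H\ge2$, $0<\epsilon\le H/32$ and $\delta\le1/8$. The MDPs above are
linear mixture MDPs with a common feature map and $B=\sqrt{2d}$. Any algorithm that
$(\epsilon,\delta)$-learns them needs
\[
K\ge C\,H^2d\min\{d,\ \log(SA/d),\ H\log A\}\,\epsilon^{-2}
\]
episodes, where $C>0$ is an absolute constant. This holds even if the reward is known in
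advance.
\end{theorem}

\begin{remark}
Since $SA/d\ge2$, we have $\log_2(SA)\le(1+\log_2d)\log_2(SA/d)$. Under the conditions of
Theorem~\ref{thm:lower}, with $\epsilon\le\max\{1,H/d\}$ and $B\ge\sqrt{2d}$, the minimax
sample complexity is therefore $\tilde\Theta(H^2d\ell_0\epsilon^{-2})$. Infinite $S$ or
$A$ is covered by padding a large finite instance. For $S=d+1$ each tree is a single node
and $\Ccov\le2A$, so the dependence on $\log\Ccov$ cannot be improved either.
\end{remark}

\section{Conclusion}

In reward-free exploration of linear mixture MDPs, one factor of $d$ counts the
parameters. The other is the price of a union bound, and it can be reduced to the
logarithm of the coverability coefficient. With our lower bound, this gives the minimax
rate as a function of $d,H,S,A$ and $\epsilon$ up to logarithmic factors. It remains open
whether the second term of Theorem~\ref{thm:main} is necessary, and whether the rate can
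be attained in time that does not grow polynomially with $S$.

\appendix

\section{Proofs of Upper Bounds}\label{app:upper}

Put
\[
\eta=2^{-m},\qquad\bar N=(2dm+J+1)\max_jn_j,\qquad\bar K=(J+1)(T+1)\bar N.
\]
Since $\ell\le d$, we have $\bar K=\cO(d^3m^9\kappa^{-2})$. So the absolute constant $C_0$
can be fixed such that $m\ge10$ and
\begin{equation}\label{eq:small}
100\,dHB\bar K\eta\le\delta,\qquad
m^2dHB\,\eta\le10^{-4}\rho_j\quad\text{for all }j.
\end{equation}
All terms involving $\eta$ are absorbed by \eqref{eq:small}. Note also that
$e^{-L}\le e^{-3\ell}\eta^3$.

\subsection{Proof of Theorem~\ref{thm:main}}

The proof rests on five lemmas, which are proved in Appendix~\ref{app:missing}. The first
bounds the length of the list. A block is \emph{terminal} if it ends a pilot stage.

\begin{lemma}[Length of the list]\label{lem:count}
In every run, at most $2dm$ blocks are nonterminal, $|\cD|\le\bar N$, and
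$\bLambda_j\preceq4^m\lambda\Ib$ for all $j$.
\end{lemma}

With a radius $\beta$ much smaller than $\sqrt d$, some confidence intervals may fail.
Let $\cB_j$ be the set of triples whose interval failed before round $j$, and let $v_j$
measure its size:
\[
\cB_j=\big\{z:|\langle\bphi(z),\hat\btheta_i-\btheta^*\rangle|>c_i(z)
 \text{ for some }i<j\big\},\qquad
v_j(x)=(\up_1\ind_{\cB_j})[x],\qquad v=v_{J+2}.
\]
The next lemma shows that the failures are negligible under every policy.

\begin{lemma}[Confidence intervals]\label{lem:ci}
With probability at least $1-\delta/2$,
\begin{equation}\label{eq:good}
\textstyle\EE_P^\pi\sum_{h=1}^Hv(x_h)\le\eta\quad\text{for every policy }\pi.
\end{equation}
\end{lemma}

When a pilot stage ends, no policy has a large expected score in the true MDP.

\begin{lemma}[Coverage]\label{lem:cover}
There is an event of probability at least $1-\delta/2$ on which \eqref{eq:good} implies
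\begin{equation}\label{eq:cover}
F^P_{j,\bLambda_j}(\pi)\le\rho_j\quad\text{for every $j\in[J+1]$ and every policy }\pi.
\end{equation}
\end{lemma}

The last two lemmas concern a fixed run of the algorithm. Draw a new trajectory, together
with independent uniform variables $U_1,U_1',\dots,U_H,U_H'$ on $(0,1)$. Define
\[
\tau_j=\min\{h:U_h>\sigma_j(z_h)\},\qquad
\tau_j'=\min\{h:U_h'>(1+g_j(x_h))^{-1}\},
\]
where an empty minimum equals $H+1$. Thus $\tau_j$ is the time at which the trajectory
escapes from what is known in round $j$. Given the trajectory, the event
$\{\tau_j\ge h,\tau_j'>h\}$ has probability $\alpha_h$, and the event
$\{\tau_j\ge h,\tau_j'=h\}$ has probability $\alpha_hg_j(x_h)$, where $\alpha_h$ is
computed from $(j,\bLambda_j)$. If the trajectory has law $Q^\pi$, it follows that
\begin{equation}\label{eq:two}
F^Q_{j,\bLambda_j}(\pi)=\Pr\big(\tau_j'\le\min\{\tau_j,H\}\big)
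=\EE\sum_{h=1}^H\ind\{\tau_j\ge h,\ \tau_j'>h\}\,g_j(x_h).
\end{equation}
The first $J$ rounds make escape unlikely, and the last round makes the model accurate.

\begin{lemma}[Escape probability]\label{lem:escape}
If \eqref{eq:good} and \eqref{eq:cover} hold, then $\Pr(\tau_{J+1}\le H)\le3\kappa/16$
under $P^\pi$, for every $\pi$.
\end{lemma}

\begin{lemma}[Model error]\label{lem:tv}
If \eqref{eq:good} and \eqref{eq:cover} hold, then $\TV(P^\pi,\hat P^\pi)\le\kappa$ for
every $\pi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:count}, the first $J$ rounds create at most
$(2dm+J)n_1\le4dm^2n_1$ experiments. Each is run at most $(J+1)(T+1)$ times. The last
round creates at most $(2dm+1)n_{J+1}$ experiments, each run $T+1$ times. Substituting
\eqref{eq:params} gives the bound on $K$.

By Lemmas~\ref{lem:ci} and~\ref{lem:cover}, both \eqref{eq:good} and \eqref{eq:cover} hold
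with probability at least $1-\delta$. Lemma~\ref{lem:tv} then gives the total variation
bound. Total rewards lie in $[0,H]$, so for every reward and policy the values under $P$
and $\hat P$ differ by at most $H\kappa$. An optimal policy for $\hat P$ is therefore
$2H\kappa$-optimal for $P$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:main} and~\ref{cor:inhom}}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorem~\ref{thm:main} gives
$K=\tO\big(d\ell(H^2\epsilon^{-2}+H\min\{d,H\}\epsilon^{-1})\big)$. The second summand is
at most the first when $\epsilon\le H/\min\{d,H\}=\max\{1,H/d\}$. For the last claim take
$\ell=\ell_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inhom}]
Add the step counter, taken modulo $H$, to the state. Place the feature of step $h$ in the
$h$-th block of $\RR^{dH}$. This gives a time-homogeneous linear mixture MDP of dimension
$dH$, with parameter norm at most $B\sqrt H$ and $\Ccov\le\min\{SA,A^H\}$. If $\ell_0<d$,
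then $\ell_0$ is admissible by Definition~\ref{def:adm}(a). Otherwise $\max\{d,\log H\}$ is
admissible by (b), since the features lie in $H$ subspaces of dimension $d$. Now apply
Corollary~\ref{cor:main}.
\end{proof}

\section{Missing Proofs in Appendix~\ref{app:upper}}\label{app:missing}

\subsection{Auxiliary lemmas}

We use four tools. The first three are proved in Appendix~\ref{app:aux}.

\begin{lemma}[Brackets]\label{lem:bracket}
The following hold in every run.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\lo_j(z)\le P(z)\le\up_j(z)$ for all $z\notin\cB_j$.
\item Some kernel $P'$ lies in all the brackets and satisfies $|P'-P|[x]\le2v(x)$. If
\eqref{eq:good} holds, then $\TV(P^\pi,(P')^\pi)\le\eta$ for every $\pi$.
\item $u_{j+1}\le u_j\le2dB$ and $\sigma_{j+1}\ge\sigma_j$.
\item $(b_{j+1}^2/\up_j)[x]\le8g_j(x)+2v(x)$ and $u_{j+1}\le\frac12u_j+32g_j+8v$.
\item If $j\ge2$ and $\bLambda_j\preceq4\bLambda_{j-1}$, then $u_j\le32g_j+2v$.
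\end{enumerate}
\end{lemma}

\begin{lemma}[Change of kernel]\label{lem:change}
Let $Q,Q'$ lie in bracket $j$. Let $\zeta=Q/Q'-1$ on trusted triples and $\zeta=0$
elsewhere. Then $|\zeta|\le1/m$, and for every $x$,
\begin{equation}\label{eq:zeta}
(\up_j\ind_{\mathrm{untrusted}})[x]\le4m^2u_j(x),\qquad
\big|(Q'\zeta)[x]\big|\le2m\,u_j(x),\qquad
(Q'\zeta^2)[x]\le2\frac{(Q-Q')^2}{\up_j}[x].
\end{equation}
Moreover, $F^Q_{j,\bSigma}(\pi)\le2F^{Q'}_{j,\bSigma}(\pi)+2\eta$ for all $\pi$ and all
$\bSigma\succ0$.
\end{lemma}

The next lemma is a version of Lemma~1 of Zhang, Ji and Zhou \cite{zhang2021batch}. We
include a proof because we need a general filtration and uniformity in $N$.

\begin{lemma}[Matrix concentration]\label{lem:matrix}
Let $\{\cF_k\}$ be a filtration. Let $0\prec\Ub_1\preceq\Ub_2\preceq\cdots$ and
$0\preceq\Xb_k\preceq\Ub_k$ be $d\times d$ matrices, where $\Ub_k$ is
$\cF_{k-1}$-measurable and $\Xb_k$ is $\cF_k$-measurable. Put
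$\Yb_k=\EE[\Xb_k\mid\cF_{k-1}]$. With probability at least $1-4d\bar Ne^{-L}$, for all
$N\le\bar N$,
\[
\sum_{k\le N}\Xb_k\preceq2\sum_{k\le N}\Yb_k+L\Ub_N,\qquad
\sum_{k\le N}\Yb_k\preceq2\sum_{k\le N}\Xb_k+2L\Ub_N.
\]
\end{lemma}

\begin{lemma}[Freedman's inequality \cite{freedman1975}]\label{lem:freedman}
Let $M$ be a finite sum of martingale differences bounded by $R$ in absolute value, and
let $V$ be the sum of their conditional variances. For all $y,V_0>0$,
\[
\Pr(|M|\ge y,\ V\le V_0)\le2\exp\big(-y^2/(2V_0+2Ry/3)\big).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
Consider the first $2dm+J+1$ blocks, or all blocks if there are fewer. They contain at
most $\bar N$ pilot episodes. Since
$\omega\ge c_{\bSigma}\ge\|\bphi\|/\|\bSigma\|^{1/2}$, inequality \eqref{eq:envelope} gives
$\tr\Xb\le2dH\|\bSigma\|^{1/2}$ in each of them. The matrix $\bSigma$ only grows, so
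throughout these blocks $\|\bSigma\|\le\lambda+2dH\bar N\|\bSigma\|^{1/2}$. By
\eqref{eq:small},
\[
\|\bSigma\|^{1/2}\le\sqrt\lambda\,(1+2dHB\bar N)\le2^m\sqrt\lambda.
\]
Thus $\det\bSigma$ grows by a factor of at most $4^{dm}$ in total. By \eqref{eq:clip}, a
pilot episode multiplies it by at least
$1+\tr(\bSigma^{-1}\Xb)=1+Z/\beta^2\ge2^{Z/\beta^2}$. Each nonterminal block therefore at
least doubles it, and at most $2dm$ of these blocks are nonterminal. The algorithm stops
after $J+1$ terminal blocks, so there are no other blocks.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ci}}

\begin{proof}
Define a deterministic measure on triples by
$\nu(z)=\up_1(z)\sum_{h=1}^H\sup_\pi P^\pi(x_h=x)$. By \eqref{eq:envelope} its total mass is
at most $2dBH\Ccov$. For every $\pi$ we have $\EE_P^\pi\sum_hv_j(x_h)\le\nu(\cB_j)$. It
therefore suffices to show that, with probability at least $1-\delta/2$,
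\begin{equation}\label{eq:ind}
\nu(\cB_j)\le\frac{(j-1)\eta}{J+1}
\end{equation}
for all $j\in[J+2]$. This is trivial for $j=1$.

\emph{Step 1: the pilot episodes.} Let $\Xb_k$ be the matrix observed in the $k$-th pilot
episode, $\bSigma_k$ the matrix stored in its experiment, and $\Yb_k$ the conditional mean
of $\Xb_k$ given all earlier episodes. Then $\Yb_k$ is also the conditional mean of $\Xb$ in
every later run of this experiment. Apply Lemma~\ref{lem:matrix} with
$\Ub_k=\bSigma_k/\beta^2$, padding with $\Xb_k=0$ after the algorithm stops. Write
$a=L/\beta^2=1/2500$. Outside an event of probability $4d\bar N\eta^3$, in every round $j$
the matrix $\bar\Gb=\lambda\Ib+\sum_{k\le|\cD|}\Yb_k$ formed after the pilot stage satisfies
\begin{equation}\label{eq:pilot}
\bLambda_j\preceq2\bar\Gb+a\bLambda_j,\qquad\bar\Gb\preceq(2+2a)\bLambda_j.
\end{equation}

Now fix $j$ and condition on the history up to the end of its pilot stage. Suppose
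\eqref{eq:ind} and \eqref{eq:pilot} hold for this $j$; both are determined by that history.
The $T$ replays are then independent and identically distributed. Write
$\bLambda=\bLambda_j$.

\emph{Step 2: regular replays.} Call replay $i$ \emph{regular} if
$\bLambda/5\preceq\Gb_i\preceq5\bLambda$ and the sum of $v_j(x_h)$ over all its steps is at
most $1$. Lemma~\ref{lem:matrix} with $\Ub_k=\bLambda/\beta^2$ gives
$\Gb_i\preceq2\bar\Gb+a\bLambda$ and $\bar\Gb\preceq2\Gb_i+2a\bLambda$, except with
probability $4d\bar N\eta^3$. With \eqref{eq:pilot}, these yield
$\Gb_i\preceq(4+5a)\bLambda$ and $(1-5a)\bLambda\preceq4\Gb_i$, which imply the first
requirement. By \eqref{eq:ind} and Markov's inequality, the second fails with probability at
most $\bar N\eta$. So the event $\cE$ that all $T$ replays are regular has probability at
least $1-2T\bar N\eta$.

\emph{Step 3: the noise of one replay.} Let $\bxi_i=\bb_i-(\Gb_i-\lambda\Ib)\btheta^*$, and
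fix $\wb$ with $\|\wb\|_{\bLambda}=1$. A step of an experiment $(\pi,j',\bSigma)$
contributes
\[
\alpha_h\big(f(z_h)-(Pf)[x_h]\big),\qquad
f=\frac{\langle\wb,\bphi\rangle}{\omega},\quad\omega=\up_{j'}+c_{\bSigma},
\]
to $\langle\wb,\bxi_i\rangle$. The weight $\alpha_h\in[0,1]$ is determined before $s_{h+1}$
is drawn, so these terms are martingale differences. Since $\bSigma\preceq\bLambda$, we have
$|f|\le\|\bphi\|_{\bLambda^{-1}}/c_{\bSigma}\le1/\beta$. Outside
$\cB_j\supseteq\cB_{j'}$, Lemma~\ref{lem:bracket}(i) gives $P\le\omega$. Hence the
conditional variance of the term is at most
\[
\alpha_h(Pf^2)[x_h]\le\alpha_h\frac{\langle\wb,\bphi\rangle^2}{\omega}[x_h]
 +\frac{v_j(x_h)}{\beta^2}.
\]
In a regular replay these variances sum to at most $\wb^\top\Gb_i\wb+1\le6$. Apply
Lemma~\ref{lem:freedman} with $R=2/\beta$ and rescale. For every fixed $\wb$,
\begin{equation}\label{eq:noise}
\Pr\big(\text{replay $i$ is regular and }
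 |\langle\wb,\bxi_i\rangle|>4\sqrt L\,\|\wb\|_{\bLambda}\big)\le2e^{-L}.
\end{equation}

\emph{Step 4: the error in one direction.} Put
$\eb_i=\bLambda^{1/2}(\btheta_i-\btheta^*)$ and
$\Mb_i=\Ib-\frac15\bLambda^{-1/2}\Gb_i\bLambda^{-1/2}$. Line~\ref{ln:rich} becomes
$\eb_i=\Mb_i\eb_{i-1}+\frac15\bLambda^{-1/2}(\bxi_i-\lambda\btheta^*)$. Fix a unit vector
$\ob$ and let $\ob_i=\Mb_{i+1}\cdots\Mb_T\ob$. Then
\[
\langle\ob,\eb_T\rangle=\langle\ob_0,\eb_0\rangle
 +\frac15\sum_{i=1}^T\big\langle\bLambda^{-1/2}\ob_i,\ \bxi_i-\lambda\btheta^*\big\rangle.
\]
The vector $\ob_i$ depends only on replays $i+1,\dots,T$, so it is independent of replay
$i$. Conditioning on it, we may use \eqref{eq:noise} with $\wb=\bLambda^{-1/2}\ob_i$.

On $\cE$ we have $0\preceq\Mb_i\preceq\frac{24}{25}\Ib$, so
$\|\ob_i\|\le(24/25)^{T-i}$. In particular $\|\ob_0\|\le e^{-m}$ and
$\sum_{i\ge1}\|\ob_i\|\le25$. Also $\|\eb_0\|\le2^m$ by Lemma~\ref{lem:count}, and
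$\|\lambda\bLambda^{-1/2}\btheta^*\|\le\sqrt\lambda B=1$. If $\cE$ holds and none of the $T$
events in \eqref{eq:noise} occurs, then
$|\langle\ob,\eb_T\rangle|\le1+5(4\sqrt L+1)\le\beta/2$. Thus
\begin{equation}\label{eq:point}
\Pr\big(\cE\text{ and }|\langle\ob,\eb_T\rangle|>\beta/2\big)\le2Te^{-L}.
\end{equation}

\emph{Step 5: all triples.} Note that
$\langle\bphi(z),\hat\btheta_j-\btheta^*\rangle
=\langle\bLambda^{-1/2}\bphi(z),\eb_T\rangle$. In case (a) of Definition~\ref{def:adm}, apply
\eqref{eq:point} in the direction of each nonzero $\bLambda^{-1/2}\bphi(z)$ and sum against
$\nu$:
\[
\EE\big[\ind_{\cE}\,\nu(\cB_{j+1}\setminus\cB_j)\big]
 \le2dBHe^\ell\cdot2Te^{-L}\le\frac{\eta^2}{J+1}.
\]
By Markov's inequality, the probability that $\cE$ holds and \eqref{eq:ind} fails for $j+1$
is at most $\eta$.

In case (b), map each subspace by $\bLambda^{-1/2}$ and take a $\frac12$-net of the unit
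sphere of the image. The nets have at most $(5e)^\ell\le e^{3\ell}$ points in total. By
\eqref{eq:point}, the probability that $\cE$ holds and some net point has
$|\langle\ob,\eb_T\rangle|>\beta/2$ is at most $2T\eta^3\le\eta$. If no net point does, the
projection of $\eb_T$ on each image has norm at most $\beta$, and so $\cB_{j+1}=\cB_j$.

Summing over the first round in which \eqref{eq:ind} fails, the total failure probability
is at most $4d\bar N\eta^3+(J+1)(2T\bar N+1)\eta\le3\bar K\eta\le\delta/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
The score of the pilot episode with experiment $(\pi_k,j,\bSigma_k)$ lies in $[0,1]$ and
has conditional mean $F^P_{j,\bSigma_k}(\pi_k)$. Apply Lemma~\ref{lem:matrix} in dimension
one, with $\Ub_k=1$, to each of the at most $\bar N$ blocks. With probability at least
$1-4\bar N^2\eta^3\ge1-\delta/2$, the terminal block of every round $j$ satisfies
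\begin{equation}\label{eq:block}
\textstyle\sum_{k\in\text{block}}F^P_{j,\bSigma_k}(\pi_k)\le2\beta^2+2L\le3\beta^2.
\end{equation}
Assume \eqref{eq:good} as well, and take $P'$ from Lemma~\ref{lem:bracket}(ii). Fix $k$ in
this block and drop the subscript $(j,\bSigma_k)$. Since $Z\in[0,1]$, we have
$|F^P-F^{P'}|\le\eta$. Both $P'$ and $\hat P_j$ lie in bracket $j$, and $\pi_k$ maximizes
$F^{\hat P_j}$. Using Lemma~\ref{lem:change} twice, for every $\pi$ we get
\[
F^P(\pi)\le2F^{\hat P_j}(\pi)+3\eta\le2F^{\hat P_j}(\pi_k)+3\eta
 \le4F^{P'}(\pi_k)+7\eta\le4F^P(\pi_k)+11\eta.
\]
Next, $\bSigma_k\preceq\bLambda_j$ gives $g_j\le g_{j,\bSigma_k}$. The expected score of a
fixed policy obeys \eqref{eq:dp} with kernel $P$ and without the maximum. The map
$(g,y)\mapsto(g+y)/(1+g)$ is nondecreasing in both arguments for $y\in[0,1]$. Hence
$F^P_{j,\bLambda_j}(\pi)\le F^P_{j,\bSigma_k}(\pi)$. Averaging over the block and using
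\eqref{eq:block},
\[
F^P_{j,\bLambda_j}(\pi)\le12\beta^2/n_j+11\eta\le\rho_j.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:escape}}

\begin{proof}
Fix $\pi$, work under $P^\pi$, and put $\gamma=\kappa/16$. By Lemma~\ref{lem:bracket}(iii),
$\tau_j$ is nondecreasing in $j$. We first show that it rarely stalls.

\emph{Claim. Let $j\le j'\le J+1$ and $I\subseteq\{j,\dots,J\}$ with $|I|\le m$. If
$u_{j'}\le32\sum_{i\in I}g_i+16v+2dB\eta$, then $\Pr(\tau_{j'}=\tau_j\le H)\le\gamma$.}

Let $\cE_h=\{\tau_j\ge h,\text{ and }\tau_i'>h\text{ for all }i\in I\}$. Suppose
$\tau_{j'}=\tau_j=h\le H$. If $\cE_h$ fails, then $\tau_i'\le\min\{\tau_i,H\}$ for some
$i\in I$. By \eqref{eq:two} and \eqref{eq:cover}, this has probability at most $m\rho_1$.
Otherwise $\cE_h$ holds and $U_h>\sigma_{j'}(z_h)$.

The event $\cE_h$ is determined by $x_1,\dots,x_h$, by $U_1,\dots,U_{h-1}$ and by
$U_1',\dots,U_h'$. Given these variables, the probability that $U_h>\sigma_{j'}(z_h)$ is at
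most
\[
4m^2u_{j'}(x_h)+(P\ind_{\mathrm{untrusted}})[x_h]\le8m^2u_{j'}(x_h)+v(x_h),
\]
where trust refers to round $j'$, by Lemma~\ref{lem:bracket}(i) and \eqref{eq:zeta}. For
$i\in I$ we have $\cE_h\subseteq\{\tau_i\ge h,\tau_i'>h\}$, so \eqref{eq:two} and
\eqref{eq:cover} give $\EE\sum_h\ind_{\cE_h}g_i(x_h)\le\rho_1$. Together with
\eqref{eq:good} and \eqref{eq:small},
\[
\Pr(\tau_{j'}=\tau_j\le H)
 \le m\rho_1+8m^2\big(32m\rho_1+16\eta+2dBH\eta\big)+\eta\le258m^3\rho_1\le\gamma.
\]
This proves the claim.

\emph{Case $d\le H$.} Here $J\ge dm+1$. By Lemma~\ref{lem:count}, some $j\in\{2,\dots,J\}$
has $\det\bLambda_j\le4\det\bLambda_{j-1}$. Since $\bLambda_j\succeq\bLambda_{j-1}$, this
forces $\bLambda_j\preceq4\bLambda_{j-1}$. By Lemma~\ref{lem:bracket}(v), the claim applies
with $j'=j$ and $I=\{j\}$. Hence $\Pr(\tau_{J+1}\le H)\le\Pr(\tau_j\le H)\le\gamma$.

\emph{Case $H<d$.} Let $j_t=1+tm$ for $0\le t\le(m+1)H$, so that $j_t\le J+1$. Iterating
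Lemma~\ref{lem:bracket}(iv) $m$ times and using $u_j\le2dB$ shows that the claim applies
with $j=j_t$, $j'=j_{t+1}$ and $I=\{j,\dots,j'-1\}$. Let $q_t=\Pr(\tau_{j_t}\le H)$ and
$D_t=\EE[H+1-\tau_{j_t}]$. An escape time that does not stall increases by at least one, so
\begin{equation}\label{eq:drift}
D_{t+1}\le D_t-q_t+\gamma.
\end{equation}
Since $D_t\le Hq_t$, we get $D_{t+1}\le(1-1/H)D_t+\gamma$. Therefore
$D_{mH}\le He^{-m}+H\gamma\le2H\gamma$. Now sum \eqref{eq:drift} over $mH\le t<(m+1)H$. As
$q_t$ is nonincreasing, $Hq_{(m+1)H}\le D_{mH}+H\gamma\le3H\gamma$. Hence
$\Pr(\tau_{J+1}\le H)\le3\gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tv}}

\begin{proof}
Let $j=J+1$, and write $\tau,\tau',u,g$ for $\tau_j,\tau_j',u_j,g_j$. Take $P'$ from
Lemma~\ref{lem:bracket}(ii) and draw the trajectory from $(P')^\pi$. This law is within
$\eta$ of $P^\pi$. So Lemma~\ref{lem:escape}, \eqref{eq:cover} and \eqref{eq:good} give
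\[
q:=\Pr(\tau\le H)\le\frac{3\kappa}{16}+\eta,\qquad
F:=F^{P'}_{j,\bLambda_j}(\pi)\le\frac{\kappa^2}{300}+\eta,\qquad
\EE\sum_h\min\{1,v(x_h)\}\le2H\eta.
\]
Apply Lemma~\ref{lem:change} in bracket $j$ with $Q=\hat P$ and $Q'=P'$, and write
$\zeta_h=\zeta(z_h)$. Both kernels also lie in bracket $j+1$, so $|\hat P-P'|\le b_{j+1}$.
By \eqref{eq:zeta}, Lemma~\ref{lem:bracket}(iv) and $|\zeta|\le1$,
\begin{equation}\label{eq:second}
(P'\zeta^2)[x]\le16g(x)+4\min\{1,v(x)\}.
\end{equation}
Define the following indicator, which does not involve $s_{h+1}$:
\[
I_h=\ind\big\{\tau\ge h,\ \tau'>h,\ U_h\le(1+4m^2u(x_h))^{-1}\big\}.
\]
Let $R=\prod_h\hat P(z_h)/P'(z_h)$, so that $\TV((P')^\pi,\hat P^\pi)=\EE(1-R)_+$. By
\eqref{eq:two}, the event $\{\tau>H,\tau'>H\}$ fails with probability at most $q+F$. On this
event all transitions are trusted and all $I_h$ equal $1$, so
$1-R\le-\sum_h\log(1+\zeta_h)\le\sum_hI_h(\zeta_h^2-\zeta_h)$. Consequently
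\[
\TV((P')^\pi,\hat P^\pi)\le q+F+\Xi+\EE\Big|\sum_hI_h\zeta_h\Big|,\qquad
\Xi:=\EE\sum_hI_h\zeta_h^2.
\]
By \eqref{eq:second} and \eqref{eq:two}, $\Xi\le16F+8H\eta\le\kappa^2/16$.

Split $\sum_hI_h\zeta_h$ into the drift $\sum_hI_h(P'\zeta)[x_h]$ and a martingale. The
martingale has second moment at most $\Xi$. By \eqref{eq:zeta}, and after integrating out
$U_h$, the expected absolute value of the drift is at most
\[
\EE\sum_hI_h\,2m\,u(x_h)
 \le\EE\sum_h\ind\{\tau\ge h\}\frac{4m^2u(x_h)}{1+4m^2u(x_h)}
 \le\sum_{h=1}^H\Pr(\tau=h)=q.
\]
Altogether,
\[
\TV(P^\pi,\hat P^\pi)\le\eta+2q+F+\Xi+\sqrt\Xi
 \le\Big(\frac38+\frac1{300}+\frac1{16}+\frac14\Big)\kappa+4\eta\le\kappa.\qedhere
\]
\end{proof}

\section{Proof of Auxiliary Lemmas in Appendix~\ref{app:missing}}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:bracket}}

\begin{proof}
(i) The claim holds for $j=1$. Let $z\notin\cB_{j+1}$. By induction $P(z)$ lies in bracket
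$j$. Clipping is monotone and fixes $P(z)$, so $p_j^-(z)\le P(z)\le p_j^+(z)$. This gives
the claim for $j+1$.

We also record a bound on the new width. Let
$\chi_j=(p_j^--\lo_{j+1})+(\up_{j+1}-p_j^+)\ge0$. By \eqref{eq:update},
$\chi_j[x]=(p_j^-[x]-1)_++(1-p_j^+[x])_+$, and at most one of these two terms is positive.
The functions $p_j^--P$ and $P-p_j^+$ are nonpositive outside $\cB_{j+1}$ and at most
$\up_1$ on it. Since $P[x]=1$, we obtain
\begin{equation}\label{eq:width}
b_{j+1}\le2c_j+\chi_j,\qquad\chi_j[x]\le v(x).
\end{equation}

(ii) Clip $P$ to bracket $J+2$. By (i), this changes the row of $x$ by at most $v(x)$ in
$\ell_1$ norm, so its mass is within $v(x)$ of $1$. Move the row linearly towards
$\lo_{J+2}$ or $\up_{J+2}$ until its mass is $1$. This changes it by at most $v(x)$ more.
The resulting kernel $P'$ lies in every bracket because the brackets are nested. Couple the
two processes maximally at each step until they first differ. They separate with
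probability at most $\EE_P^\pi\sum_hv(x_h)$.

(iii) The function $(\up-\lo)^2/\up=\up(1-\lo/\up)^2$ is nondecreasing in $\up$ and
nonincreasing in $\lo$ for $0\le\lo\le\up$. Hence $u_{j+1}\le u_j\le u_1\le2dB$, using
\eqref{eq:envelope}. Trust means $\lo>(1-\frac1{2m})\up$, which is preserved when the
bracket shrinks. So $\sigma_{j+1}\ge\sigma_j$.

(iv) For $p>0$, the function $f(y)=y^2/(p+y)$ is increasing and $1$-Lipschitz on
$[0,\infty)$. It satisfies $f(ty)\le t^2f(y)$ for $t\ge1$, and $b^2/p\le2f(b)$ for
$0\le b\le p$. Thus, for $c,\chi\ge0$ and $t\ge1$,
\begin{equation}\label{eq:elem}
0\le b\le\min\{p,\ tc+\chi\}\quad\Longrightarrow\quad
\frac{b^2}{p}\le\frac{2t^2c^2}{p+c}+2\chi,
\end{equation}
and this is trivial for $p=0$. Taking $p=\up_j$ and $t=2$, the first inequality of (iv)
follows from \eqref{eq:width}.

For the second, consider one triple. If $\up_{j+1}\ge\up_j/4$, then
$b_{j+1}^2/\up_{j+1}\le4b_{j+1}^2/\up_j$. Otherwise $\lo_j\le\up_{j+1}<\up_j/4$, and so
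\[
b_j^2/\up_j\ge\tfrac9{16}\up_j\ge2\up_{j+1}\ge2b_{j+1}^2/\up_{j+1}.
\]
Summing over $s'$ gives $u_{j+1}(x)\le\frac12u_j(x)+4(b_{j+1}^2/\up_j)[x]$. Now use the
first inequality.

(v) The assumption gives $c_{j-1}\le2c_j$, so $b_j\le4c_j+\chi_{j-1}$ by \eqref{eq:width}.
Apply \eqref{eq:elem} with $p=\up_j$ and $t=4$, and sum over $s'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:change}}

\begin{proof}
Drop the index $j$. On a trusted triple, $Q'\ge\lo>\up/2$ and $|Q-Q'|\le b<\up/(2m)$. This
gives $|\zeta|\le1/m$ and the third bound in \eqref{eq:zeta}. On an untrusted triple,
$\up\le2mb$, so $\up\le4m^2b^2/\up$ and $b\le2mb^2/\up$. The former gives the first bound.
The latter gives the second, because $Q[x]=Q'[x]$ implies
$(Q'\zeta)[x]=((Q'-Q)\ind_{\mathrm{untrusted}})[x]$.

Since $|m\zeta|\le1$, we have $(1+\zeta)^m\le e^{m\zeta}\le1+m\zeta+m^2\zeta^2$. Also
$(Q'\zeta^2)[x]\le2u(x)$. Hence $(Q'(1+\zeta)^m)[x]\le1+4m^2u(x)$, and by
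\eqref{eq:sigma},
\[
\big(\sigma Q'(1+\zeta)^m\big)[x]\le1.
\]
Let $\vartheta=1-1/m$. We have $\sigma Q=\sigma Q'(1+\zeta)$, as $\sigma$ vanishes on
untrusted triples. For any function $W\ge0$ of the next state, H\"older's inequality gives
\begin{equation}\label{eq:holder}
(\sigma QW^\vartheta)[x]
\le\big((\sigma Q'(1+\zeta)^m)[x]\big)^{1/m}\big((\sigma Q'W)[x]\big)^\vartheta
\le\big((\sigma Q'W)[x]\big)^\vartheta.
\end{equation}
Let $W_h$ and $W_h'$ solve \eqref{eq:dp} for the fixed policy $\pi$, with kernels $Q$ and
$Q'$ respectively. We show $W_h\le(W_h')^\vartheta$ by backward induction, starting from
$W_{H+1}=W'_{H+1}=0$. Put $x=(s,\pi_h(s))$, $g=g_{j,\bSigma}(x)$ and
$y=(\sigma Q'W_{h+1}')[x]$. By \eqref{eq:holder} and concavity,
\[
W_h(s)\le\frac{g+y^\vartheta}{1+g}\le\Big(\frac{g+y}{1+g}\Big)^\vartheta
 =W_h'(s)^\vartheta.
\]
Averaging over $s_1\sim\mu$ and using concavity again gives
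$F^Q_{j,\bSigma}(\pi)\le F^{Q'}_{j,\bSigma}(\pi)^\vartheta$. Finally, $y^\vartheta\le2y$ if
$y\ge2^{-m}$, and $y^\vartheta\le2\eta$ otherwise.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:matrix}}

\begin{proof}
Let $\Db_k$ be either $\sum_{t\le k}(\Xb_t-2\Yb_t)$ or $\sum_{t\le k}(\Yb_t/2-\Xb_t)$. Put
$\Phi_0=d$ and $\Phi_k=\tr\exp(\Ub_k^{-1/2}\Db_k\Ub_k^{-1/2})$.

For a random matrix $0\preceq\Xb\preceq\Ib$, we have $e^{\Xb}\preceq\Ib+2\Xb$ and
$e^{-\Xb}\preceq\Ib-\Xb/2$. Hence $\log\EE e^{\Xb}\preceq2\EE\Xb$ and
$\log\EE e^{-\Xb}\preceq-\EE\Xb/2$. We use the following consequence of Lieb's theorem
\cite[Corollary~3.3]{tropp2012}: for a fixed symmetric $\Db$ and a bounded random symmetric
$\Xb$, $\EE\tr\exp(\Db+\Xb)\le\tr\exp(\Db+\log\EE e^{\Xb})$. Apply it conditionally to
$\pm\Ub_k^{-1/2}\Xb_k\Ub_k^{-1/2}$. Since $\tr\exp$ is monotone,
\[
\EE[\Phi_k\mid\cF_{k-1}]\le\tr\exp(\Ub_k^{-1/2}\Db_{k-1}\Ub_k^{-1/2})\le\Phi_{k-1}+d.
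\]
To see the last step for $k\ge2$, note that the $i$-th largest eigenvalue of the matrix in
the exponent is
$\max_{\dim V=i}\min_{0\ne\wb\in V}\wb^\top\Db_{k-1}\wb/\wb^\top\Ub_k\wb$. If it is
positive, replacing $\Ub_k$ by $\Ub_{k-1}$ cannot decrease it. If not, it contributes at
most $1$ to the trace.

Thus $\Phi_k+(\bar N-k)d$ is a nonnegative supermartingale starting at
$(\bar N+1)d\le2d\bar N$. By the maximal inequality, $\Phi_N<e^L$ for all $N\le\bar N$,
except with probability $2d\bar Ne^{-L}$. This implies $\Db_N\preceq L\Ub_N$. A union bound
over the two choices of $\Db_k$ completes the proof.
\end{proof}

\section{Proof of Lower Bound}

\subsection{Verification of the MDP structure}

The trees and $s_\pm$ use at most $qS_0+2\le S$ states. Since $k\Delta=8\epsilon/H\le1/4$,
all exit probabilities lie in $[\frac14,\frac34]$. Let $P_0$ be the kernel obtained with
$\Delta=0$.

We use $1+qk\le d$ coordinates and set the others to zero. The first coordinate of
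$\bphi(z)$ is $P_0(z)/\sqrt2$. The next $qk$ coordinates form $q$ groups of size $k$. They
are zero, except that for an exit $x$ of tree $i$ with label $\yb$, group $i$ of
$\bphi(x,s_\pm)$ is $\pm\yb/\sqrt{2k}$. The parameter
\[
\btheta^*=\big(\sqrt2,\ \sqrt{2k}\,\Delta\wb_1,\ \dots,\ \sqrt{2k}\,\Delta\wb_q\big)
\]
gives the kernel of Section~\ref{sec:lower}, and $\|\btheta^*\|^2=2+2q(k\Delta)^2\le2d$. For
$V:\cS\to[0,1]$,
\[
\Big\|\sum_{s'}\bphi(x,s')V(s')\Big\|^2\le\frac12+\frac{(V(s_+)-V(s_-))^2}{2}\le1.
\]
So Definition~\ref{def:mdp} holds with $B=\sqrt{2d}$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use Assouad's method. The returned policy leaves tree $i$ through a unique exit, at step
$H_0$ at the latest. Let $\hat\wb_i$ be its label. Let $\mathrm{err}$ be the fraction of the
$qk$ coordinates in which $(\hat\wb_i)_i$ and $(\wb_i)_i$ differ. The suboptimality of the
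policy is
\[
(H-H_0)\,\frac{\Delta}{q}\sum_{i=1}^q\langle\wb_i-\hat\wb_i,\wb_i\rangle
=2(H-H_0)k\Delta\cdot\mathrm{err}\ge8\epsilon\cdot\mathrm{err}.
\]
An algorithm that $(\epsilon,\delta)$-learns the class thus has
$\EE[\mathrm{err}]\le\frac18+\delta\le\frac14$ on every instance.

Compare two instances that differ in one coordinate of $\wb_i$. Their kernels differ only at
the exits of tree $i$. An episode starts in that tree with probability $1/q$ and then uses
one exit. There, the Kullback--Leibler divergence is at most
$(2\Delta)^2/(3/16)\le22\Delta^2$. By the chain rule and Pinsker's inequality, the two laws
of $K$ episodes are within $\sqrt{11K\Delta^2/q}$ in total variation. The two probabilities
of an error in this coordinate therefore sum to at least $1-\sqrt{11K\Delta^2/q}$.
Averaging over coordinates and instances gives
$\frac14\ge\frac12\big(1-\sqrt{11K\Delta^2/q}\big)$. Since $qk\ge(d-1)/2\ge d/4$,
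\[
K\ge\frac{q}{44\Delta^2}=\frac{qk^2H^2}{2816\,\epsilon^2}
 \ge\frac{dkH^2}{11264\,\epsilon^2}.
\]
It remains to bound $k$. We have $S_0\ge S/(6d)$, so $E'=1+S_0(A-1)$ satisfies
$E'\ge\max\{2,SA/(12d)\}$. Hence $SA/d\le12E'\le(E')^5$. Also $H_0\ge H/3$, $d-1\ge d/2$ and
$\lfloor\log_2E\rfloor\ge\frac12\log_2E$. Together these give
\[
k\ge\tfrac1{10}\min\{d,\ \log_2(SA/d),\ H\log_2A\}.\qedhere
\]
\end{proof}

\end{document}
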